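# Data-Driven Penalization for High-Dimensional Vector Autoregressions with Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock, Pedersen and Sørensen (2024) give an algorithm that chooses the Lasso penalization in a vector autoregression from the data. Their convergence rates require the number $s$ of relevant regressors per equation to be of smaller order than $\sqrt n$, where $n$ is the sample size. We prove that the same algorithm attains the same rates for $s$ as large as $n$ divided by logarithmic factors. Our theorem contains theirs. It also admits polynomial tails, growing lag orders, approximate sparsity and any number of loading updates, and it assumes neither stationarity nor mixing. For $p$ series with conditionally sub-Gaussian innovations and a bounded spectrum, we find the exact limits of the algorithm: given $s\ln p=o(n)$, the rates hold throughout this class if and only if $\ln p=O(\sqrt n)$. A data-driven cap on the penalty loadings removes this last restriction, leaving only $s\ln p=o(n)$.

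## 1 Introduction

A vector autoregression (VAR) with $p$ series and $q$ lags has $p^2q$ coefficients, which easily exceeds the sample size $n$. The Lasso can still estimate the model if each equation has only $s$ relevant regressors. For Gaussian innovations, Basu and Michailidis (2015) and Kock and Callot (2015) prove oracle inequalities, the former at sample sizes linear in the sparsity. Wong et al. (2020) and Masini et al. (2022) treat sub-Weibull tails under mixing and martingale difference conditions, respectively. Halder and Michailidis (2022) verify a restricted eigenvalue condition at sample sizes of order $(s\ln p)^{2/\alpha}$ when the innovations have independent sub-Weibull($\alpha$) coordinates. In all these results the penalty level depends on unknown features of the process.

Kock, Pedersen and Sørensen (2024), henceforth KPS, remove this dependence. They adapt the iterated penalty loadings of Belloni et al. (2012) and prove that the resulting estimator converges at the rate $\sqrt{s\ln(pn)/n}$. Sadhukhan et al. (2025) have since proposed another automatic rule and evaluated it numerically. To our knowledge, Theorem 1 of KPS remains the strongest guarantee for data-driven penalization in this model. Its growth conditions are, however, much stronger than those known for infeasible penalties. Even with Gaussian innovations and geometrically decaying impulse responses, it requires
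$$s^2\ln^3(pn)=o(n)\qquad\text{and}\qquad \ln p=o(n^{3/20}).\tag{1.1}$$
It also requires stationarity, finitely dependent sub-Weibull innovations and a fixed lag order.

We show that the algorithm of KPS, without any change, works far beyond this range. Theorem 1 replaces the quadratic dependence on $s$ by a linear one. Its assumptions are a martingale difference property, a moment bound of some order $r\ge4$, and a lower bound on conditional second moments. They are implied by the assumptions of KPS.

For conditionally sub-Gaussian innovations and a bounded spectrum, we also determine the logarithmic factors. Theorem 2 replaces (1.1) by
$$s\ln p=o(n)\qquad\text{and}\qquad \ln p=O(n^{1/2}),\tag{1.2}$$
and Theorem 3 shows that the algorithm fails to attain the rates once the second condition is violated. The failure is caused by single observations that inflate a loading. Theorem 4 shows that capping the loadings leaves only the first condition in (1.2). No estimator can dispense with that condition when $s\le p^{1-\epsilon}$.

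The proofs differ from those of KPS in three places. First, KPS control the score by blocking and moderate deviation theory, and they identify this step as the obstacle to relaxing their assumptions on the dynamics. We use an exponential supermartingale in the tradition of de la Peña et al. (2004) and Bercu and Touati (2008). The unknown size of the normalizer then costs a union bound over $O(\ln n)$ scales, which the penalty level of the algorithm already absorbs. Second, we compare the data-driven loadings directly with this random normalizer, so neither needs to converge. Third, KPS bound the restricted eigenvalue through entrywise convergence of the Gram matrix, which forces $s=o(\sqrt n)$. We use a one-sided counting argument instead.

### Outline

Section 2 describes the model and the algorithm. Section 3 states the general guarantee. Section 4 gives the sharp conditions for sub-Gaussian innovations, and Section 5 introduces the cap. All proofs are in the appendices.

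### Notation

Let $[k]:=\{1,\dots,k\}$. The symbol $\|\cdot\|_{\ell_r}$ denotes the $\ell_r$-norm of a vector or the induced norm of a matrix. For a random scalar, $\|X\|_r:=(\mathrm E|X|^r)^{1/r}$ and $\|X\|_{\psi_\alpha}:=\sup_{r\ge1}r^{-1/\alpha}\|X\|_r$. Given a filtration $\{\mathcal F_t\}_{t\in\mathbb Z}$, we write $\mathrm E_t$ and $\mathrm P_t$ for expectation and probability conditional on $\mathcal F_t$. Unless stated otherwise, $t$, $i$ and $j$ range over $[n]$, $[p]$ and $[pq]$.

The model may change with $n$. Constants are non-random and do not depend on $n$, and $C$ denotes a constant that may change between appearances. We write $\lesssim$ and $\lesssim_{\mathrm P}$ for $O(\cdot)$ and $O_{\mathrm P}(\cdot)$, and "w.p.a.1" for "with probability approaching one". Throughout, $n\ge3$, $p\ge2$ and
$$L:=\ln(pqn).$$

## 2 Model and Penalization Algorithm

We observe $Y_{1-q},\dots,Y_n\in\mathbb R^p$, where
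$$Y_t=\sum_{l=1}^q\Theta_{0l}Y_{t-l}+\varepsilon_t,\qquad t\in[n].\tag{2.1}$$
With $Z_{t-1}:=(Y_{t-1}^\top,\dots,Y_{t-q}^\top)^\top$, equation $i$ reads $Y_{t,i}=Z_{t-1}^\top\beta_{0i}+\varepsilon_{t,i}$.

Let $A(z):=I_p-\sum_l\Theta_{0l}z^l$. We call the VAR *causal* if $A(z)$ is invertible for $|z|\le1$ and $Y_t=\sum_{h\ge0}\Psi_h\varepsilon_{t-h}$ for all $t\in\mathbb Z$, where $\sum_h\Psi_hz^h=A(z)^{-1}$. Causality is assumed only where stated.

Given a penalty level $\lambda$ and loadings $w_1,\dots,w_{pq}\ge0$, a weighted Lasso for equation $i$ is any measurable minimizer of
$$\beta\mapsto\frac1n\sum_t(Y_{t,i}-Z_{t-1}^\top\beta)^2+\frac\lambda n\sum_jw_j|\beta_j|.\tag{2.2}$$
Fix a constant $c>1$ (KPS take $c=1.1$). Put $\gamma_n:=0.1/\ln(\max\{n,pq\})$, and let $\Phi$ be the standard normal distribution function.

> **Algorithm 1 (Data-Driven Penalization; KPS).**
>
> **Initialize:** Set $\lambda_n^*:=2c\sqrt n\,\Phi^{-1}(1-\gamma_n/(2p^2q))$ and $\widehat\beta_i^{(-1)}:=0$.
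>
> **Update:** For $k=0,\dots,K$, compute
> $$\widehat\upsilon^{(k)}_{i,j}:=\Big(\frac1n\sum_t\big(Y_{t,i}-Z_{t-1}^\top\widehat\beta_i^{(k-1)}\big)^2Z_{t-1,j}^2\Big)^{1/2},$$
> and let $\widehat\beta_i^{(k)}$ minimize (2.2) with $\lambda=\lambda_n^*$ and $w_j=\widehat\upsilon^{(k)}_{i,j}$.

Since $\Phi^{-1}(1-y/2)\sim\sqrt{2\ln(1/y)}$ as $y\to0$, the rescaled penalty level satisfies
$$\omega:=\frac{\lambda_n^*}{2n}=(c+o(1))\sqrt{\frac{2\ln(p^2q/\gamma_n)}n}\asymp\sqrt{\frac{\ln(pq\ln n)}n}\lesssim\sqrt{\frac Ln}.\tag{2.3}$$
We measure sparsity by a capped $\ell_1$-norm, as in Zhang and Zhang (2014):
$$s:=\max\Big\{1,\ \max_i\sum_j\pi_{i,j}\Big\},\qquad\pi_{i,j}:=\min\{1,|\beta_{0i,j}|/\omega\}.\tag{2.4}$$
If every equation has at most $s_0\ge1$ non-zero coefficients, then $s\le s_0$. KPS work with $s_0$.

Write $\widehat\delta_i^{(K)}:=\widehat\beta_i^{(K)}-\beta_{0i}$ and $\|\delta\|_{2,n}^2:=n^{-1}\sum_t(Z_{t-1}^\top\delta)^2$. For a non-random $V=V_n\ge1$, we study the rates
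$$\sup_{K\ge0}\max_i\|\widehat\delta_i^{(K)}\|_{2,n}\lesssim_{\mathrm P}V\omega\sqrt s,\tag{2.5}$$
$$\sup_{K\ge0}\max_i\|\widehat\delta_i^{(K)}\|_{\ell_1}\lesssim_{\mathrm P}V^2\omega s,\tag{2.6}$$
$$\sup_{K\ge0}\max_i\|\widehat\delta_i^{(K)}\|_{\ell_2}\lesssim_{\mathrm P}V\omega\sqrt s.\tag{2.7}$$
For $V=1$ and fixed $q$, these imply the conclusion of Theorem 1 of KPS, which concerns a fixed $K$.

## 3 Assumptions and Performance Guarantees for Algorithm 1

The non-random quantities $r$, $M$, $H$ and $V$ below may depend on $n$, as may $q$. The algorithm does not use $r$, $M$, $H$ or $V$.

**Assumption 1 (Innovations).** The observations are adapted to a filtration $\{\mathcal F_t\}_{t\in\mathbb Z}$, and $\mathrm E_{t-1}\varepsilon_t=0$ for $t\in[n]$.

**Assumption 2 (Moments).** Let $U_t$ be the largest absolute coordinate of $(Y_t,Z_{t-1},\varepsilon_t)$. There are $r\ge4$ and $M\ge1$ such that $\sum_t\mathrm EU_t^r\le M^r$.

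Since $\varepsilon_t=Y_t-\mathrm E_{t-1}Y_t$, one may take $M=\max\{1,2(3npq)^{1/r}\max\|Y_{t,i}\|_r\}$, where the inner maximum runs over all observations. Bounded $r$th moments therefore give $M\lesssim(npq)^{1/r}$. Bounded $\psi_\alpha$-norms give $M\lesssim L^{1/\alpha}$, on taking $r=\max\{4,L\}$.

**Assumption 3 (Conditional Covariance).** There are $H\in\mathbb N$ and a constant $d>0$ such that, w.p.a.1,
$$\frac1n\sum_t\mathrm E_{t-H}[Z_{t-1}Z_{t-1}^\top]\succeq dI_{pq}\qquad\text{and}\qquad\min_{i,j}\frac1n\sum_t\mathrm E_{t-H}[\varepsilon_{t,i}^2Z_{t-1,j}^2]\ge d.$$

Assumption 3 consists of lower bounds only. It does not require the process to forget its past.

**Assumption 4 (Growth and Sparsity).** For some $V\ge1$ with $\max_{i,j}\widehat\upsilon^{(0)}_{i,j}\lesssim_{\mathrm P}V$,
$$HM^2L\,\big(M^2+V^2s\ln^2n\big)=o(n).$$

Here $V$ bounds the initial loadings, which are observed. The choice $V=M^2$ always provides such a bound, because $\widehat\upsilon^{(0)}_{i,j}\le\max_tU_t^2\lesssim_{\mathrm P}M^2$.

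**Theorem 1 (Convergence Rates with Nearly Linear Sparsity).** *Under Assumptions 1–4, the estimators from Algorithm 1 satisfy (2.5)–(2.7).*

We give two sets of primitive conditions. The first contains the setting of KPS.

**Corollary 1 (Weakly Dependent VARs).** *Let the VAR be causal, with $\varepsilon_t=F(\eta_{t-\bar q},\dots,\eta_t)$ for an i.i.d. sequence $\{\eta_t\}$ generating $\{\mathcal F_t\}$. Let Assumptions 1 and 2 hold. Suppose that, for positive constants $a,b_1,b_2,\tau$ and all $t$, $i$ and $h\ge0$,*
$$\mathrm E_{t-1}\varepsilon_{t,i}^2\ge a,\qquad\mathrm E[Z_0Z_0^\top]\succeq aI_{pq},\qquad\|(\Psi_h\varepsilon_0)_i\|_4\le b_1e^{-b_2h^\tau}.$$
*Then (2.5)–(2.7) hold with $V=1$, provided that*
$$(q+\bar q+L^{1/\tau})\,M^2L\,(M^2+s\ln^2n)=o(n).\tag{3.1}$$

**Remark 1 (Comparison with KPS).** In Assumptions 1–3 of KPS, the innovations have the above form, both lower bounds hold, and $q$ and $\bar q$ are constant. In addition, $\|u^\top\varepsilon_0\|_{\psi_\alpha}\lesssim\|u\|_{\ell_2}$ uniformly in $u$, and the rows of $\Psi_h$ have $\ell_2$-norm $O(e^{-b_2h^\tau})$. Corollary 1 thus applies with $M\lesssim L^{1/\alpha}$, and (3.1) follows from
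$$s\,L^{1/\tau+1+2/\alpha}\ln^2n=o(n)\qquad\text{and}\qquad L^{1/\tau+1+4/\alpha}=o(n).\tag{3.2}$$
Assumption 4 of KPS instead requires $\tau\in(1/2,1]$,
$$s_0^2L^{1/\tau+\max\{4/\alpha,\,1+2/\alpha\}}=o(n)\qquad\text{and}\qquad L^{C(\alpha,\tau)}=o(n),$$
where their exponent satisfies $C(\alpha,\tau)\ge1/\tau+\max\{8/\alpha,1+4/\alpha\}$, as shown in their appendix.

These requirements imply (3.2). This is immediate for its second condition, and for its first when $s\ge\ln^2n$. When $s<\ln^2n$, the first condition follows from the second, whose power of $L$ is strictly larger. Hence Theorem 1 of KPS is a special case of Corollary 1. For $p$ polynomial in $n$, the admissible sparsity rises from $n^{1/2-o(1)}$ to $n^{1-o(1)}$. ◇

Corollary 1 also covers two simulation designs of KPS that lie outside their theory, for $p$ polynomial in $n$. Their Design B has $s_0=p$ but $s\lesssim\ln n$. Their Design E has multivariate Student innovations with five degrees of freedom, for which $r=9/2$ gives $M\lesssim n^{2/9}\sqrt{\ln p}$.

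The second set of conditions places no restriction on serial dependence beyond the martingale difference property.

**Corollary 2 (VARs without Stationarity or Mixing).** *Let Assumption 1 hold. Suppose that, for positive constants $a,b,\alpha$, we have $\mathrm E_{t-1}[\varepsilon_t\varepsilon_t^\top]\succeq aI_p$ for $t\in[n]$, $\|Y_{t,i}\|_{\psi_\alpha}\le b$ for all observations, and $\sum_{l<q}\|\Theta_{0l}\|_{\ell_2}\le b$. If $qsL^{1+6/\alpha}\ln^2n=o(n)$, then (2.5)–(2.7) hold with $V=L^{2/\alpha}$.*

**Remark 2 (Unit Roots).** For $q=1$ the condition on the coefficient matrices is void, and a unit root is possible. Let $\Theta_{01}$ be one third of the adjacency matrix of a 3-regular expander on $p\ge n$ vertices. It has the eigenvalue one, and its other eigenvalues have modulus at most a constant $\rho<1$. With $Y_0=0$ and i.i.d. $\mathrm N(0,I_p)$ innovations, $\mathrm{Var}(Y_{t,i})\le n/p+(1-\rho^2)^{-1}$, so the tail condition of Corollary 2 holds. Series that are individually random walks have $M^2\gtrsim n$ and are not covered. ◇

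## 4 Performance Guarantees with Sub-Gaussian Innovations

We do not claim that the logarithmic factors in Assumption 4 are optimal. Sharp conditions are available in the following class, which allows non-stationary conditional heteroskedasticity.

**Assumption 5 (Sub-Gaussian VAR).** The VAR is causal, $q$ is constant, and there are constants $a,b>0$ such that:

1. For all $t\in\mathbb Z$, the innovation $\varepsilon_t$ is $\mathcal F_t$-measurable, $\mathrm E_{t-1}[\varepsilon_t\varepsilon_t^\top]\succeq aI_p$, and $\mathrm E_{t-1}e^{u^\top\varepsilon_t}\le e^{b\|u\|_{\ell_2}^2/2}$ for all $u\in\mathbb R^p$.
2. $\sum_{l<q}\|\Theta_{0l}\|_{\ell_2}\le b$, and every row of $A(z)^{-1}$ has $\ell_2$-norm at most $b$ for $|z|=1$.
3. $\|A(z)^{-1}\|_{\ell_2}\le b$ for $|z|=1$.

Assumption 5.3 is a stability condition of the kind used by Basu and Michailidis (2015).

**Theorem 2 (Convergence Rates with Sub-Gaussian Innovations).** *Let Assumption 5 hold and put $V:=1+(\ln p)/\sqrt n$. If $V^6s\ln p=o(n)$, then the estimators from Algorithm 1 satisfy (2.5)–(2.7). In particular, under (1.2) they satisfy these rates with $V=1$.*

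The factor $V$ is present already for independent Gaussian autoregressions.

**Theorem 3 (Lower Bound for Algorithm 1).** *Let $Y_t=\frac12Y_{t-1}+\varepsilon_t$ be causal with i.i.d. $\mathrm N(0,I_p)$ innovations, so that $s=1$. Suppose that $V:=1+(\ln p)/\sqrt n\to\infty$ and $\ln p=o(n)$.*

1. *For $K=0$,*
$$\omega^{-1}\max_i\big(\|\widehat\delta_i^{(K)}\|_{2,n}+\|\widehat\delta_i^{(K)}\|_{\ell_2}\big)\to_{\mathrm P}\infty.$$
*The same holds for any $K\ge1$ such that $\max_i\|\widehat\delta_i^{(K-1)}\|_{\ell_1}\to_{\mathrm P}0$.*

2. *If $\ln p=o(n^{4/7})$, there is a constant $c_0>0$ such that, w.p.a.1,*
$$\inf_{K\ge0}\max_i\|\widehat\delta_i^{(K)}\|_{2,n}\ge c_0V\omega.$$

Theorem 3 also holds along subsequences. Therefore, given $s\ln p=o(n)$, the rates with $V=1$ hold for all models obeying Assumption 5 if and only if $\ln p=O(\sqrt n)$. In the range of Part 2, the prediction error has exact order $(\ln p)^{3/2}/n$ however often the loadings are updated.

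## 5 Performance Guarantees with Capped Loadings

Let $\widehat\sigma_j^2:=n^{-1}\sum_tZ_{t-1,j}^2$. The following modification limits the influence of a single date on the loadings and introduces no unknown quantity.

> **Algorithm 2 (Data-Driven Penalization with Capped Loadings).** Compute
> $$\overline\upsilon_{i,j}:=\Big(\frac1n\sum_tY_{t,i}^2\min\big\{Z_{t-1,j}^2,\ \widehat\sigma_j^2\sqrt{n/L}\big\}\Big)^{1/2}.$$
> Run Algorithm 1, using $w_j=\min\{\widehat\upsilon_{i,j}^{(k)},\overline\upsilon_{i,j}\}$ in every Lasso problem.

**Theorem 4 (Convergence Rates with Capped Loadings).** *Let Assumption 5 hold, except possibly Part 3. If $s\ln p=o(n)$, then the estimators from Algorithm 2 satisfy (2.5)–(2.7) with $V=1$.*

**Remark 3 (Optimality).** Take $q=1$ and i.i.d. $\mathrm N(0,I_p)$ innovations. Let only the first row of $\Theta_{01}$ be non-zero, with first entry zero, at most $s$ non-zero entries, and $\ell_2$-norm at most one. Then $A(z)^{-1}=I_p+z\Theta_{01}$, so Assumption 5 holds, and the first equation is a regression with i.i.d. standard Gaussian design.

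For $s\le p^{1-\epsilon}$, the usual Fano argument for sparse regression [Raskutti et al. (2011)] bounds the minimax $\ell_2$-error below by a multiple of $\min\{1,\sqrt{s\ln p/n}\}$. In this range the growth condition of Theorem 4 is therefore necessary for uniform consistency, and its $\ell_2$-rate is optimal when $p\ge\ln n$. ◇

# Supplementary Appendices

## A Auxiliary Results

### A.1 Martingale Inequalities

The first lemma is a multiplicative Chernoff bound with an $H$-step lag.

**Lemma A.1.** *Let $\xi_t\in[0,B]$ be $\mathcal F_t$-measurable, with $B$ non-random. For $H\in\mathbb N$ and $u>0$, each of the inequalities*
$$\sum_t\mathrm E_{t-H}\xi_t\le2\sum_t\xi_t+2HBu,\qquad\sum_t\xi_t\le2\sum_t\mathrm E_{t-H}\xi_t+HBu$$
*holds with probability at least $1-e^{-u}$.*

*Proof.* Rescale so that $B=1$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\mathrm E_{t-H}e^{y_t}\le1$, both for $y_t=\frac12\mathrm E_{t-H}\xi_t-\xi_t$ and for $y_t=\xi_t-2\mathrm E_{t-H}\xi_t$.

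Let $S_h$ be the sum of $y_t$ over $t\equiv h\pmod H$. Successive conditioning gives $\mathrm Ee^{S_h}\le1$. By convexity, $\mathrm E\exp(H^{-1}\sum_{h=1}^HS_h)\le1$. Markov's inequality finishes the proof. ∎

The next lemma is a variant of the inequalities of de la Peña et al. (2004) and Bercu and Touati (2008).

**Lemma A.2.** *Let $\xi_t$ be square-integrable martingale differences, let $\theta_t$ be $\mathcal F_{t-1}$-measurable, and put $y_t:=\theta_t\xi_t$. For $\nu\in[0,1]$ and $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_ty_t\le\frac{1+\nu}2\sum_ty_t^2+\frac12\sum_t\mathrm E_{t-1}\big[y_t^2\mathbf 1(|y_t|>\nu/2)\big]+u.$$

*Proof.* We first show that, for all real $y$,
$$e^{y-(1+\nu)y^2/2}\le1+y+\tfrac12y^2\mathbf 1(y<-\nu/2).$$
For $y<-\nu/2$ this follows from $e^y\le1+y+y^2/2$. On $[-\nu/2,\infty)$, the function $\ln(1+y)-y+(1+\nu)y^2/2$ vanishes at zero and has derivative $y\{1+\nu-(1+y)^{-1}\}$. The factor in braces is non-negative there, so the function is non-negative.

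Since $\mathrm E_{t-1}y_t=0$, it follows that
$$\mathrm E_{t-1}e^{y_t-(1+\nu)y_t^2/2}\le\exp\big\{\tfrac12\mathrm E_{t-1}[y_t^2\mathbf 1(|y_t|>\nu/2)]\big\}.$$
Successive conditioning and Markov's inequality give the claim. ∎

**Lemma A.3 (Self-Normalized Sums).** *For each $(i,j)$, let $\{\xi_{t,i,j}\}_t$ be square-integrable martingale differences, and put $v_{i,j}^2:=n^{-1}\sum_t\xi_{t,i,j}^2$. Suppose that, for a constant $v_0>0$, all $v_{i,j}$ lie in $[v_0,\sqrt n]$ w.p.a.1. Suppose also that, for every constant $\eta>0$,*
$$\max_{i,j}\frac1n\sum_t\mathrm E_{t-1}\big[\xi_{t,i,j}^2\mathbf 1(|\xi_{t,i,j}|>\eta/\omega)\big]\to_{\mathrm P}0.\tag{A.1}$$
*Then, for every constant $\varrho>1/c$, w.p.a.1, $|n^{-1}\sum_t\xi_{t,i,j}|\le\varrho\,\omega v_{i,j}$ for all $(i,j)$.*

*Proof.* Choose a constant $\nu\in(0,1]$ with $(1+\nu)^{5/2}<\varrho c$. Put
$$u:=(1+\nu)\ln(p^2q/\gamma_n),\qquad x:=\sqrt{2u/n}.$$
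By (2.3), $x/\omega\to\sqrt{1+\nu}/c$.

Let $\mathcal G$ consist of the numbers $v_0(1+\nu)^k$, $k\ge0$, that do not exceed $2\sqrt n$. Then $|\mathcal G|\lesssim\ln n\le0.1/\gamma_n$. Apply Lemma A.2 with $\theta_t=\pm x/v$, for all $(i,j)$ and all $v\in\mathcal G$. The probability that any of these inequalities fails is at most
$$2p^2q|\mathcal G|e^{-u}\lesssim(p^2q/\gamma_n)^{-\nu}\to0.$$

For large $n$, the event $|\theta_t\xi_{t,i,j}|>\nu/2$ implies $|\xi_{t,i,j}|>\nu v_0/(4\omega)$. With $\eta=\nu v_0/4$, the maximum in (A.1) is at most $\nu v_0^2$ w.p.a.1. On the intersection of these events, choose for each $(i,j)$ a point $v\in\mathcal G$ with $v_{i,j}\le v\le(1+\nu)v_{i,j}$. Then
$$\frac xv\Big|\sum_t\xi_{t,i,j}\Big|\le\frac{nx^2}{2v^2}\big\{(1+\nu)v_{i,j}^2+\nu v_0^2\big\}+\frac{nx^2}2\le(1+\nu)nx^2.$$
Thus $|n^{-1}\sum_t\xi_{t,i,j}|\le(1+\nu)^2xv_{i,j}$, and $(1+\nu)^2x\le\varrho\omega$ for large $n$. ∎

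### A.2 A Lower Bound for Gram Matrices

We use Maurey's sampling device. Let $\mathcal V_m$ be the set of averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_{pq}\}$, where the $e_j$ are the coordinate vectors and repetition is allowed. Then $|\mathcal V_m|\le e^{mL}$.

Given $\delta$ with $\|\delta\|_{\ell_1}=1$, let $\widetilde\delta\in\mathcal V_m$ be the average of $m$ independent draws that equal $\mathrm{sign}(\delta_j)e_j$ with probability $|\delta_j|$. We write $\widetilde{\mathrm P}$ and $\widetilde{\mathrm E}$ for probability and expectation over these draws, with the data held fixed. Note that $\widetilde{\mathrm E}\widetilde\delta=\delta$.

For independent rows, bounds of the following type are due to Rudelson and Zhou (2013). Our proof combines the sampling argument of Schapire et al. (1998) with a decomposition by magnitude, as in Haviv and Regev (2017).

**Lemma A.4.** *Let $X_t\in[-1,1]^{pq}$ be $\mathcal F_t$-measurable and let $H\in\mathbb N$. With probability at least $1-1/n$, for all $\delta\in\mathbb R^{pq}$,*
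$$\sum_t\delta^\top\mathrm E_{t-H}[X_tX_t^\top]\delta\le96\sum_t(\delta^\top X_t)^2+CHL\ln^2n\,\|\delta\|_{\ell_1}^2,$$
*where $C$ is universal.*

*Proof.* Fix regular conditional distributions of $X_t$ given $\mathcal F_{t-H}$. Let $J:=\lceil\log_2\sqrt n\rceil$. For $k\in[J]$ put
$$z_k:=2^{-k},\qquad m_k:=\lceil2z_k^{-2}\ln(2n)\rceil,\qquad u_k:=(m_k+2)L.$$
By Lemma A.1 and a union bound, with probability at least $1-Je^{-2L}\ge1-1/n$,
$$\sum_t\mathrm P_{t-H}(|v^\top X_t|>2z_k)\le2\sum_t\mathbf 1(|v^\top X_t|>2z_k)+2Hu_k\tag{A.2}$$
for all $k\in[J]$ and $v\in\mathcal V_{m_k}$.

Fix an outcome in this event. By homogeneity, let $\|\delta\|_{\ell_1}=1$, and draw $\widetilde\delta\in\mathcal V_{m_k}$. For every $x\in[-1,1]^{pq}$, Hoeffding's inequality gives
$$\widetilde{\mathrm P}\big(|(\widetilde\delta-\delta)^\top x|>z_k\big)\le2e^{-m_kz_k^2/2}\le1/n.$$
Consequently,
$$\mathbf 1(|\delta^\top x|>3z_k)-\frac1n\le\widetilde{\mathrm P}(|\widetilde\delta^\top x|>2z_k)\le\mathbf 1(|\delta^\top x|>z_k)+\frac1n.$$
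Averaging (A.2) over $v=\widetilde\delta$ therefore yields
$$\sum_t\mathrm P_{t-H}(|\delta^\top X_t|>3z_k)\le2\sum_t\mathbf 1(|\delta^\top X_t|>z_k)+2Hu_k+3.\tag{A.3}$$

For $|y|\le1$ we have
$$y^2\le\frac9n+36\sum_{k=1}^Jz_k^2\mathbf 1(|y|>3z_k),\qquad\sum_{k=1}^Jz_k^2\mathbf 1(|y|>z_k)\le\frac43y^2.$$
For the first inequality, either $|y|\le3z_J\le3/\sqrt n$, or the smallest $k$ with $|y|>3z_k$ has $|y|\le6z_k$. The second follows by summing a geometric series. Multiply (A.3) by $36z_k^2$ and sum over $k$. The claim follows because $z_k^2u_k\lesssim L\ln n$ and $J\lesssim\ln n$. ∎

## B Main Steps in Proving Theorem 1

Define the scores, the ideal loadings and a slack constant by
$$g_{i,j}:=\frac1n\sum_t\varepsilon_{t,i}Z_{t-1,j},\qquad\upsilon_{i,j}^2:=\frac1n\sum_t\varepsilon_{t,i}^2Z_{t-1,j}^2,\qquad\vartheta:=c^{-1/3}.$$
A single Lasso step is handled by the following deterministic lemma. It is a version of the argument of Bickel et al. (2009) and Belloni et al. (2012).

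**Lemma B.1 (Master Lemma).** *Let $\kappa,\underline\upsilon\in(0,1]$ and $C_*:=8/\{\kappa^2\underline\upsilon(1-\vartheta)\}$. Fix $i$, and suppose that the loadings $w_j$ and the numbers $W\ge1$, $\zeta\ge0$ satisfy:*

*(a) $w_j\ge\underline\upsilon$ and $|g_{i,j}|\le\vartheta\omega w_j$ for all $j$;*

*(b) $\sum_j\pi_{i,j}w_j^2\le sW^2$;*

*(c) $C_*\zeta W\sqrt s\le1$ and*
$$\kappa\|\delta\|_{\ell_2}\le\|\delta\|_{2,n}+\zeta\|\delta\|_{\ell_1}\quad\text{for all }\delta\in\mathbb R^{pq}.\tag{B.1}$$
*Then the error $\widehat\delta$ of any minimizer of (2.2) with $\lambda=\lambda_n^*$ obeys*
$$\|\widehat\delta\|_{2,n}+\|\widehat\delta\|_{\ell_2}\le C_*W\omega\sqrt s,\qquad\|\widehat\delta\|_{\ell_1}\le C_*W^2\omega s.$$

The probabilistic input consists of four statements, none of which involves a Lasso estimate. Theorem 1 will follow by an induction on a single event, which is why it is uniform in $K$.

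**Lemma B.2.** *Under Assumptions 1–4, the following hold w.p.a.1.*

1. *Ideal penalty loadings control: $\min_{i,j}\upsilon_{i,j}\ge\sqrt d/2$.*
2. *Deviation bound: $|g_{i,j}|\le\vartheta^2\omega\upsilon_{i,j}$ for all $(i,j)$.*
3. *Validity of the initial loadings: $\widehat\upsilon_{i,j}^{(0)}\ge\vartheta\upsilon_{i,j}$ for all $(i,j)$.*
4. *Restricted eigenvalue bound: (B.1) holds with $\kappa=\min\{1,\sqrt{d/96}\}$ and a random $\zeta$ satisfying $\zeta^2\lesssim_{\mathrm P}HM^2L\ln^2(n)/n$.*

## C Proofs of Lemmas B.1–B.2, Theorem 1 and Corollaries 1–2

### C.1 Proof of the Master Lemma

Suppress the index $i$. The first-order conditions state that
$$g_j-\frac1n\sum_tZ_{t-1,j}Z_{t-1}^\top\widehat\delta=\omega w_jz_j,\qquad|z_j|\le1,\qquad z_j\widehat\beta_j=|\widehat\beta_j|.\tag{C.1}$$
By the triangle inequality and (2.4),
$$z_j\widehat\delta_j\ge|\widehat\beta_j|-|\beta_{0,j}|\ge|\widehat\delta_j|-2\min\{|\widehat\delta_j|,|\beta_{0,j}|\}\ge|\widehat\delta_j|-2\pi_j(|\widehat\delta_j|+\omega).$$
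Put $P:=\sum_jw_j|\widehat\delta_j|$ and $B:=W\sqrt s$. Multiply (C.1) by $\widehat\delta_j$ and sum over $j$. Conditions (a) and (b) and the Cauchy–Schwarz inequality give
$$\|\widehat\delta\|_{2,n}^2+(1-\vartheta)\omega P\le2\omega\sum_j\pi_jw_j(|\widehat\delta_j|+\omega)\le2\omega B\|\widehat\delta\|_{\ell_2}+2\omega^2B^2.$$
Since $\|\widehat\delta\|_{\ell_1}\le P/\underline\upsilon$, condition (c) yields
$$2\omega B\|\widehat\delta\|_{\ell_2}\le\frac{2\omega B}\kappa\|\widehat\delta\|_{2,n}+\frac{2\zeta B}{\kappa\underline\upsilon}\omega P\le\frac12\|\widehat\delta\|_{2,n}^2+\frac{2\omega^2B^2}{\kappa^2}+\frac{1-\vartheta}2\omega P.$$
Hence $\|\widehat\delta\|_{2,n}^2+(1-\vartheta)\omega P\le8\omega^2B^2/\kappa^2$. This gives $\|\widehat\delta\|_{2,n}\le3\omega B/\kappa$ and $\|\widehat\delta\|_{\ell_1}\le C_*\omega B^2$. Finally, $\zeta\|\widehat\delta\|_{\ell_1}\le\omega B$, so (B.1) gives $\|\widehat\delta\|_{\ell_2}\le4\omega B/\kappa^2$. ∎

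### C.2 Proof of Lemma B.2

For $k\in\{2,4\}$ and $h\in\{1,H\}$, put $R_{k,h}:=\sum_t\mathrm E_{t-h}[U_t^k\mathbf 1(U_t>M)]$. Assumption 2 gives $\mathrm ER_{k,h}\le M^{k-r}\sum_t\mathrm EU_t^r\le M^k$ and $\|\max_tU_t\|_r\le M$. Therefore
$$R_{k,h}\lesssim_{\mathrm P}M^k,\qquad\max_tU_t\lesssim_{\mathrm P}M,\qquad\max_t\mathrm E_{t-1}U_t^4\le M^4+R_{4,1}\lesssim_{\mathrm P}M^4.\tag{C.2}$$
Assumption 4 gives $HM^4L=o(n)$. Write $\xi_t:=\varepsilon_{t,i}Z_{t-1,j}$, so that $|\xi_t|\le U_t^2$. Union bounds over $(i,j)$ with $u=2L$ fail with probability at most $p^2qe^{-2L}\le n^{-2}$.

*Part 1.* Apply Lemma A.1 to $\xi_t^2\mathbf 1(U_t\le M)$ with $B=M^4$ and $u=2L$. By Assumption 3, w.p.a.1 and for all $(i,j)$,
$$nd\le\sum_t\mathrm E_{t-H}\xi_t^2\le2n\upsilon_{i,j}^2+4HM^4L+R_{4,H}.$$
The last two terms are $o_{\mathrm P}(n)$.

*Part 2.* We verify the conditions of Lemma A.3. Part 1 bounds the $\upsilon_{i,j}$ below, and $\max_{i,j}\upsilon_{i,j}\le\max_tU_t^2=o_{\mathrm P}(\sqrt n)$. Since $M^2\omega\to0$, for large $n$ the event $|\xi_t|>\eta/\omega$ implies $U_t>M$. The maximum in (A.1) is then at most $R_{4,1}/n=o_{\mathrm P}(1)$. Now take $\varrho=\vartheta^2>1/c$.

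*Part 3.* Let $\mu_t:=Z_{t-1,j}Z_{t-1}^\top\beta_{0i}$, which is $\mathcal F_{t-1}$-measurable. Then $Y_{t,i}Z_{t-1,j}=\xi_t+\mu_t$. Put $B:=M^2\sqrt{n/L}$, so that $M^4=o(B)$ and $BL=o(n)$.

Apply Lemma A.2 with $\nu=0$, $\theta_t=-\mu_t/B$ and $u=2L$. Then, w.p.a.1 and for all $(i,j)$,
$$-2\sum_t\mu_t\xi_t\le\frac1B\sum_t\mu_t^2(\xi_t^2+\mathrm E_{t-1}\xi_t^2)+4BL\le\sum_t\mu_t^2+4BL,$$
where the second inequality uses (C.2). Expanding the square gives $(\widehat\upsilon_{i,j}^{(0)})^2\ge\upsilon_{i,j}^2-4BL/n$. The claim follows from Part 1.

*Part 4.* Apply Lemma A.4 to $X_t:=M^{-1}Z_{t-1}\mathbf 1(U_t\le M)$. Since $|\delta^\top Z_{t-1}|\le U_t\|\delta\|_{\ell_1}$, Assumption 3 gives, w.p.a.1 and for all $\delta$,
$$nd\|\delta\|_{\ell_2}^2\le96n\|\delta\|_{2,n}^2+(CHM^2L\ln^2n+R_{2,H})\|\delta\|_{\ell_1}^2.$$
Divide by $96n$, take square roots and use (C.2). ∎

### C.3 Proof of Theorem 1

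Take $\kappa$ and $\zeta$ from Lemma B.2, and let $\underline\upsilon:=\min\{1,\vartheta\sqrt d/2\}$. Define
$$W:=\frac2\vartheta\max\Big\{1,\max_{i,j}\widehat\upsilon^{(0)}_{i,j}\Big\}\lesssim_{\mathrm P}V,\qquad\Delta:=C_*W\omega\sqrt s\,\max_tU_t.$$
By Assumption 4, both $\zeta W\sqrt s$ and $\Delta$ are $o_{\mathrm P}(1)$. Thus, w.p.a.1, the conclusions of Lemma B.2 hold together with
$$C_*\zeta W\sqrt s\le1,\qquad\Delta\le(1-\vartheta)\min_{i,j}\upsilon_{i,j}.$$
On this event $\upsilon_{i,j}\le W/2$, by Part 3 of that lemma. We show by induction that, on the same event,
$$\vartheta\upsilon_{i,j}\le\widehat\upsilon_{i,j}^{(k)}\le W\qquad\text{for all }(i,j)\text{ and all }k\ge0.\tag{C.3}$$

For $k=0$, this follows from Part 3 and the definition of $W$. Suppose that (C.3) holds at step $k$. Then $|g_{i,j}|\le\vartheta^2\omega\upsilon_{i,j}\le\vartheta\omega\widehat\upsilon_{i,j}^{(k)}$, and all conditions of Lemma B.1 hold. The triangle inequality gives
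$$|\widehat\upsilon_{i,j}^{(k+1)}-\upsilon_{i,j}|\le\Big(\frac1n\sum_t(Z_{t-1}^\top\widehat\delta_i^{(k)})^2Z_{t-1,j}^2\Big)^{1/2}\le\|\widehat\delta_i^{(k)}\|_{2,n}\max_tU_t\le\Delta.$$
Hence $\vartheta\upsilon_{i,j}\le\widehat\upsilon^{(k+1)}_{i,j}\le2\upsilon_{i,j}\le W$, which completes the induction. Lemma B.1 therefore applies at every step and in every equation, and (2.5)–(2.7) follow. ∎

### C.4 Proof of Corollary 1

Let $m:=\lceil(6L/b_2)^{1/\tau}\rceil$ and $H:=m+q+\bar q+1$. By (3.1), the growth condition in Assumption 4 holds with $V=1$. It remains to verify Assumption 3 and that $\max_{i,j}\widehat\upsilon_{i,j}^{(0)}\lesssim_{\mathrm P}1$.

Put $Y_t^{[m]}:=\sum_{h=0}^m\Psi_h\varepsilon_{t-h}$. The coordinates of $Y_t$, $Y_t^{[m]}$ and $\varepsilon_t$ have bounded fourth moments, and
$$\|Y_{t,i}-Y_{t,i}^{[m]}\|_4\le b_1e^{-b_2m^\tau/2}\sum_{h\ge0}e^{-b_2h^\tau/2}\le C(pqn)^{-3}.$$
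Let $\xi_t$ be one of the products $Z_{t-1,j}Z_{t-1,j'}$, $\varepsilon_{t,i}^2Z_{t-1,j}^2$ or $Y_{t,i}^2Z_{t-1,j}^2$. Define $\xi_t^{[m]}$ by replacing $Y$ with $Y^{[m]}$ at all dates. Then $\xi_t^{[m]}$ is independent of $\mathcal F_{t-H}$, so Hölder's inequality gives
$$\|\mathrm E_{t-H}\xi_t-\mathrm E\xi_t\|_1\le2\|\xi_t-\xi_t^{[m]}\|_1\le C(pqn)^{-3}.$$
There are at most $3(pq)^2$ such products. The sum over all of them of $|n^{-1}\sum_t\mathrm E_{t-H}\xi_t-\mathrm E\xi_1|$ is therefore $o_{\mathrm P}(1)$.

The spectral norm of a matrix is at most the sum of its absolute entries, and $\mathrm E[\varepsilon_{t,i}^2Z_{t-1,j}^2]\ge a^2$. Hence Assumption 3 holds with $d=\min\{a,a^2\}/2$. We also obtain $\max_{i,j}n^{-1}\sum_t\mathrm E_{t-H}[Y_{t,i}^2Z_{t-1,j}^2]\le C$ w.p.a.1.

Finally, apply the second inequality of Lemma A.1 to $\min\{Y_{t,i}^2Z_{t-1,j}^2,B\}$, with $B=n/(HL)$ and $u=2L$. Since $\max_tU_t^4\lesssim_{\mathrm P}M^4=o(B)$, the truncation is inactive w.p.a.1. Thus $\max_{i,j}(\widehat\upsilon_{i,j}^{(0)})^2\le2C+2$ w.p.a.1. ∎

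### C.5 Proof of Corollary 2

Let $T$ be the block upper triangular Toeplitz matrix with first block row $(I_p,-\Theta_{01},\dots,-\Theta_{0,q-1})$. It is invertible, and $\|T\|_{\ell_2}\le1+b$. For $t>q$, equation (2.1) shows that $TZ_{t-1}-(\varepsilon_{t-1}^\top,\dots,\varepsilon_{t-q}^\top)^\top$ is $\mathcal F_{t-q-1}$-measurable.

Given $v\in\mathbb R^{pq}$, write $v=T^\top u$ with $u=(u_1^\top,\dots,u_q^\top)^\top$. Then
$$v^\top Z_{t-1}=\mu_t+\sum_{l=1}^qu_l^\top\varepsilon_{t-l},\qquad\|u\|_{\ell_2}\ge\frac{\|v\|_{\ell_2}}{1+b},\tag{C.4}$$
where $\mu_t$ is $\mathcal F_{t-q-1}$-measurable.

Take $H=q+1$. Orthogonality of martingale differences gives $\mathrm E_{t-H}(v^\top Z_{t-1})^2\ge a\|v\|_{\ell_2}^2/(1+b)^2$. It follows that $\mathrm E_{t-H}[\varepsilon_{t,i}^2Z_{t-1,j}^2]\ge a^2/(1+b)^2$. Since $q=o(n)$, Assumption 3 holds. Assumptions 2 and 4 hold with $M\asymp L^{1/\alpha}$ and $V=L^{2/\alpha}$. ∎

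## D Proofs of Theorems 2–4

Throughout this appendix, Assumption 5 holds, with Part 3 used only where stated, and $L=o(n)$. Successive conditioning and Markov's inequality show that, for $\mathcal F_{t-1}$-measurable $\theta_t$ and $u>0$,
$$\mathrm P\Big(\sum_t\theta_t\varepsilon_{t,i}>\frac b2\sum_t\theta_t^2+u\Big)\le e^{-u}.\tag{D.1}$$

### D.1 Supporting Lemmas

For $k\in[n]$ put $h_k:=\ln(en/k)+L/k$. With $V:=1+(\ln p)/\sqrt n$, we have $\sum_kh_k^2\lesssim n+L^2\lesssim nV^2$. Also put $R_{t,i}:=\sum_j\pi_{i,j}Z_{t-1,j}^2$.

**Lemma D.1 (Large Observations).** *There is a constant $C$ such that, w.p.a.1, for every coordinate process $x_t$ of $(Y_t,Z_{t-1},\varepsilon_t)$ and every $I\subseteq[n]$ of cardinality $k\ge1$,*
$$\sum_{t\in I}x_t^2\le Ckh_k.\tag{D.2}$$
*Under Assumption 5.3, w.p.a.1, we also have $\sum_{t\in I}R_{t,i}\le Ck(s+h_k)$ for all such $I$ and all $i$.*

*Proof.* Call a random vector $\xi$ $\sigma$-sub-Gaussian if $\mathrm Ee^{u^\top\xi}\le e^{\sigma^2\|u\|_{\ell_2}^2/2}$ for all $u$. For a finitely supported non-random sequence $u_t\in\mathbb R^p$,
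$$\sum_{t\in\mathbb Z}u_t^\top Y_t=\sum_{t\in\mathbb Z}v_t^\top\varepsilon_t,\qquad v_t:=\sum_{h\ge0}\Psi_h^\top u_{t+h}.$$
Under Assumption 5.3, Parseval's identity gives $\sum\|v_t\|_{\ell_2}^2\le b^2\sum\|u_t\|_{\ell_2}^2$. Assumption 5.2 suffices for this bound if all $u_t$ are multiples of one coordinate vector. Successive conditioning and Fatou's lemma give $\mathrm E\exp(\sum v_t^\top\varepsilon_t)\le\exp(b\sum\|v_t\|_{\ell_2}^2/2)$.

Thus every $(x_t)_{t\in[n]}$ is $\sigma$-sub-Gaussian for a constant $\sigma$. Under Assumption 5.3, so is the entire array $(Z_{t-1})_{t\in[n]}$, because each $Y_t$ occurs in it at most $q$ times.

We now use Gaussian linearization, as in Hsu et al. (2012). Let $\xi$ be $\sigma$-sub-Gaussian, let $\pi_l\in[0,1]$, and let $G_l$ be independent standard normal variables, independent of $\xi$. Then
$$\mathrm E\exp\Big(\sum_l\frac{\pi_l\xi_l^2}{4\sigma^2}\Big)=\mathrm E\exp\Big(\sum_lG_l\xi_l\sqrt{\frac{\pi_l}{2\sigma^2}}\Big)\le\prod_l\Big(1-\frac{\pi_l}2\Big)^{-1/2}\le e^{\sum_l\pi_l/2}.$$
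Hence $\sum_l\pi_l\xi_l^2\le2\sigma^2\sum_l\pi_l+4\sigma^2u$ with probability at least $1-e^{-u}$.

Apply this to the sums in the lemma, whose weights total $k$ and at most $ks$, respectively. Take $u=k\ln(en/k)+2L$. There are at most $4pq$ processes and $\binom nk\le(en/k)^k$ sets of size $k$. The total failure probability is at most $4pqne^{-2L}\to0$. ∎

On the event (D.2), the $k$th largest $x_t^2$ is at most $Ch_k$. Therefore
$$\max_tx_t^2\le CL,\qquad\frac1n\sum_tx_t^2\le C,\qquad\frac1n\sum_tx_t^4\le CV^2.\tag{D.3}$$
Moreover, if $D=D_n\to\infty$ is non-random, at most $Cn/D^2=o(n)$ dates have $|x_t|>D$. Since $kh_k$ is increasing in $k$ and is $o(n)$ when $k=o(n)$, there is a positive non-random sequence $\eta_n\to0$ with
$$\frac1n\sum_tx_t^2\mathbf 1(|x_t|>D)\le\eta_n.\tag{D.4}$$

The next lemma combines a conditional small-ball bound, as in Simchowitz et al. (2018), with the transfer argument of Oliveira (2016) and Lecué and Mendelson (2017).

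**Lemma D.2 (Restricted Eigenvalue Bound).** *There are constants $\kappa\in(0,1]$ and $C$ such that (B.1) holds w.p.a.1 with $\zeta=C\sqrt{L/n}$.*

*Proof.* Take $H=q+1$. By causality, (C.4) holds for all $t$. Conditionally on $\mathcal F_{t-H}$, the sum in (C.4) has mean zero, variance at least $a\|u\|_{\ell_2}^2$ and fourth moment at most $C\|u\|_{\ell_2}^4$. Hence
$$\mathrm E_{t-H}(v^\top Z_{t-1})^4\le C\{\mathrm E_{t-H}(v^\top Z_{t-1})^2\}^2.$$
The Paley–Zygmund inequality gives a constant $c_1\in(0,1)$ such that, for every $v$,
$$\mathrm P_{t-H}\big((v^\top Z_{t-1})^2\ge c_1\|v\|_{\ell_2}^2\big)\ge c_1.$$

Let $m:=\lfloor c_1n/(8HL)\rfloor\to\infty$. Apply Lemma A.1 to the indicators of these events, with $u=c_1n/(4H)$ and for all $v\in\mathcal V_m$. With probability at least $1-e^{-c_1n/(8H)}$, for every such $v$ the event occurs on at least $c_1n/4$ dates. Then $\|v\|_{2,n}\ge\kappa\|v\|_{\ell_2}$ on $\mathcal V_m$, with $\kappa:=c_1/2$.

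For $\|\delta\|_{\ell_1}=1$, draw $\widetilde\delta\in\mathcal V_m$ as in Section A.2. Jensen's inequality and independence of the draws give
$$\kappa^2\|\delta\|_{\ell_2}^2\le\kappa^2\widetilde{\mathrm E}\|\widetilde\delta\|_{\ell_2}^2\le\widetilde{\mathrm E}\|\widetilde\delta\|_{2,n}^2\le\|\delta\|_{2,n}^2+\frac{\max_j\widehat\sigma_j^2}m.$$
The claim follows from (D.3) and homogeneity. ∎

We next show that dates with moderate regressors already make the loadings large enough. Let $D\to\infty$ be non-random with $D^4L=o(n)$. Put $\check Z_{t-1,j}:=Z_{t-1,j}\mathbf 1(|Z_{t-1,j}|\le D)$ and
$$w_{i,j}(\beta):=\Big(\frac1n\sum_t(Y_{t,i}-Z_{t-1}^\top\beta)^2\check Z_{t-1,j}^2\Big)^{1/2}.$$

**Lemma D.3 (Lower Bound on the Loadings).** *There are constants $\underline\upsilon\in(0,1]$ and $c_2>0$ such that the following holds w.p.a.1. For every $i$, the loadings $w_{i,j}(\beta)$ satisfy condition (a) of Lemma B.1 whenever $\beta=0$ or $\|\beta-\beta_{0i}\|_{2,n}\le c_2/D$.*

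*Proof.* Write $\check\upsilon_{i,j}:=w_{i,j}(\beta_{0i})$. All random inequalities below hold w.p.a.1, simultaneously in $(i,j)$.

**Step 1: Size of $\check\upsilon_{i,j}$.** Lemma D.2 with $\delta=e_j$ gives $\widehat\sigma_j\ge\kappa-o(1)$. By (D.4), $n^{-1}\sum_t\check Z_{t-1,j}^2\ge\kappa^2/2$.

Since $\mathrm E_{t-1}\varepsilon_{t,i}^4\le C$, there is a constant $b'$ with $\mathrm E_{t-1}\min\{\varepsilon_{t,i}^2,b'\}\ge a/2$. Apply Lemma A.1 to $\min\{\varepsilon_{t,i}^2,b'\}\check Z_{t-1,j}^2$ with $H=1$ and $u=2L$. This gives
$$a\kappa^2/4\le2\check\upsilon_{i,j}^2+4b'D^2L/n.$$
Hence $\check\upsilon_{i,j}\ge v_0:=\kappa\sqrt a/3$. By (D.3), also $\check\upsilon_{i,j}\le CD\le\sqrt n$.

**Step 2: The score.** For the martingale differences $\varepsilon_{t,i}\check Z_{t-1,j}$, the maximum in (A.1) is at most $CD^4\omega^2/\eta^2\to0$. Lemma A.3 gives
$$\Big|\frac1n\sum_t\varepsilon_{t,i}\check Z_{t-1,j}\Big|\le c^{-5/6}\omega\check\upsilon_{i,j}.$$
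Next apply (D.1) with $\theta_t=\pm\omega\eta_n^{-1/2}(Z_{t-1,j}-\check Z_{t-1,j})$ and $u=n\omega^2$. The union bound is valid because $p^2qe^{-n\omega^2}\to0$, by (2.3). Together with (D.4), this yields
$$\Big|\frac1n\sum_t\varepsilon_{t,i}(Z_{t-1,j}-\check Z_{t-1,j})\Big|\le(1+b/2)\sqrt{\eta_n}\,\omega.$$
Since $c^{-5/6}<\vartheta^2$, we obtain $|g_{i,j}|\le\vartheta^2\omega\check\upsilon_{i,j}$.

**Step 3: Comparison of the loadings.** With $\underline\upsilon:=\min\{1,\vartheta v_0\}$, it remains to show that $w_{i,j}(\beta)\ge\vartheta\check\upsilon_{i,j}$. The triangle inequality gives $w_{i,j}(\beta)\ge\check\upsilon_{i,j}-D\|\beta-\beta_{0i}\|_{2,n}$. This settles the second case, with $c_2:=(1-\vartheta)v_0$.

For $\beta=0$, put $\mu_t:=Z_{t-1}^\top\beta_{0i}$. Apply (D.1) with $\theta_t=-\mu_t\check Z_{t-1,j}^2/(bD^2)$ and $u=2L$. Since $|\check Z_{t-1,j}|\le D$,
$$-2\sum_t\mu_t\varepsilon_{t,i}\check Z_{t-1,j}^2\le\sum_t\mu_t^2\check Z_{t-1,j}^2+4bD^2L.$$
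Thus $w_{i,j}(0)^2\ge\check\upsilon_{i,j}^2-4bD^2L/n\ge\vartheta^2\check\upsilon_{i,j}^2$. ∎

Condition (a) is preserved when loadings are increased, and $\widehat\upsilon_{i,j}^{(k)}\ge w_{i,j}(\widehat\beta_i^{(k-1)})$. Lemma D.3 therefore applies to the loadings computed by the algorithms.

### D.2 Proof of Theorem 2

The growth condition implies $V^6sL=o(n)$. Indeed, if $p\ge\sqrt n$, then $L\lesssim\ln p$. Otherwise $V\lesssim1$ and $sL\le pqL\lesssim\sqrt n\ln n$.

Put $D:=\{n/(V^6sL)\}^{1/8}$. Then $D\to\infty$, $D^4L=o(n)$ and $DV\omega\sqrt s\to0$. We work on the events of Lemmas D.1–D.3. No constant below depends on $i$ or on the step $k$.

By (D.3) and the Cauchy–Schwarz inequality, there is a constant $C_1\ge1$ with $\upsilon_{i,j}\le C_1V$ and $\widehat\upsilon_{i,j}^{(0)}\le C_1V$ for all $(i,j)$. Set $W:=2C_1V$. Condition (c) of Lemma B.1 holds for large $n$, by Lemma D.2. We prove by induction that conditions (a) and (b) hold at every step. At $k=0$ they follow from Lemma D.3 and the choice of $W$.

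Suppose they hold at step $k$, and write $\delta:=\widehat\delta_i^{(k)}$. Lemma B.1 gives
$$\|\delta\|_{2,n}\le CV\omega\sqrt s,\qquad\|\delta\|_{\ell_1}\le CV^2\omega s.$$
For large $n$ the first bound is at most $c_2/D$. Lemma D.3 then gives (a) at step $k+1$.

For (b), note that
$$\sum_j\pi_{i,j}(\widehat\upsilon^{(k+1)}_{i,j})^2\le\frac{sW^2}2+\frac2n\sum_t(Z_{t-1}^\top\delta)^2R_{t,i}.$$
By Lemma D.1, the $l$th largest $R_{t,i}$ is at most $C(s+h_l)$. By (D.3), $\max_t|Z_{t-1}^\top\delta|\le C\sqrt L\|\delta\|_{\ell_1}$. The Cauchy–Schwarz inequality therefore gives
$$\begin{aligned}\frac1n\sum_t(Z_{t-1}^\top\delta)^2R_{t,i}&\lesssim s\|\delta\|_{2,n}^2+\Big(\frac1n\sum_{l=1}^nh_l^2\Big)^{1/2}\sqrt L\,\|\delta\|_{\ell_1}\|\delta\|_{2,n}\\&\lesssim sV^2\big(\omega^2s+V^2\omega^2\sqrt{sL}\big).\end{aligned}$$
Since $\omega\sqrt L\lesssim L/\sqrt n\lesssim V$, the last bracket is $O(\omega^2s+V^3\omega\sqrt s)=o(1)$. Thus (b) holds at step $k+1$ for all $n$ beyond a threshold that does not depend on $k$ or $i$. Lemma B.1 now gives (2.5)–(2.7). ∎

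### D.3 Proof of Theorem 3

Assumption 5 holds with $a=1$ and $b=2$, and $L\asymp\ln p$. Apply (D.1) with $\theta_t=\pm\omega Z_{t-1,i}$ and $u=n\omega^2$. Together with (D.3), this shows that, w.p.a.1,
$$\max_i|g_{i,i}|\le C\omega,\qquad\max_i\widehat\sigma_i\le C,\qquad\|Z_0\|_{\ell_\infty}\le C\sqrt{\ln p}.$$

The variables $Y_{0,i}$ and $\varepsilon_{1,i}$, $i\in[p]$, are independent centered Gaussians with variances at least one. For a given $i$, both exceed $\frac12\sqrt{\ln p}$ with probability at least $p^{-1/4+o(1)}$. Hence such an index exists w.p.a.1. Fix one and call it $i$.

The date-one residual that enters $\widehat\upsilon_{i,i}^{(K)}$ equals $\frac12Y_{0,i}+\varepsilon_{1,i}$ if $K=0$, and $\varepsilon_{1,i}-Z_0^\top\widehat\delta_i^{(K-1)}$ otherwise. It is at least $\frac14\sqrt{\ln p}$ provided that
$$K=0\qquad\text{or}\qquad\|\widehat\delta_i^{(K-1)}\|_{\ell_1}\le1/(4C).\tag{D.5}$$
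Under (D.5), the term $t=1$ alone gives $\widehat\upsilon_{i,i}^{(K)}\ge(\ln p)/(8\sqrt n)$.

If $\widehat\beta_{i,i}^{(K)}=0$, then $\|\widehat\delta_i^{(K)}\|_{\ell_2}\ge1/2$. Otherwise $|z_i|=1$ in (C.1), and the Cauchy–Schwarz inequality gives
$$\widehat\sigma_i\|\widehat\delta_i^{(K)}\|_{2,n}\ge\omega\widehat\upsilon_{i,i}^{(K)}-|g_{i,i}|\ge\omega\Big(\frac{\ln p}{8\sqrt n}-C\Big).$$
So, for a constant $c_0>0$ and large $n$, condition (D.5) implies
$$\|\widehat\delta_i^{(K)}\|_{\ell_2}\ge1/2\qquad\text{or}\qquad\|\widehat\delta_i^{(K)}\|_{2,n}\ge c_0V\omega.\tag{D.6}$$
Part 1 follows, because $\omega\to0$ and $V\to\infty$.

If $\ln p=o(n^{4/7})$, then $V^6\ln p=o(n)$, and Theorem 2 gives $\sup_K\max_i\|\widehat\delta_i^{(K)}\|_{\ell_1}\lesssim_{\mathrm P}V^2\omega\to0$. Thus, w.p.a.1, (D.5) holds for every $K$ and the first alternative in (D.6) holds for none. This proves Part 2. ∎

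### D.4 Proof of Theorem 4

As in Section D.2, $sL=o(n)$. Put $D:=\{n/(sL)\}^{1/8}$, and work on the events of (D.2) and Lemmas D.2–D.3. None of these uses Assumption 5.3.

We first bound the caps below. Since $\min_j\widehat\sigma_j\ge\kappa-o(1)$ and $D^2\le(n/L)^{1/4}$, we have $D^2\le\widehat\sigma_j^2\sqrt{n/L}$ for all $j$ when $n$ is large. Hence $\overline\upsilon_{i,j}\ge w_{i,j}(0)$, and the caps satisfy condition (a) of Lemma B.1.

To bound the caps above, arrange $Y_{t,i}^2$ and $Z_{t-1,j}^2$ in decreasing order. By the rearrangement inequality, this can only increase the sum defining $\overline\upsilon_{i,j}^2$. Split that sum at $k_0:=\lceil L\rceil$. By (D.2) and (D.3),
$$n\overline\upsilon_{i,j}^2\lesssim\sqrt{n/L}\;k_0h_{k_0}+\sum_{k>k_0}h_k^2\lesssim\sqrt{nL}\,\ln(en/L)+\sum_{k=1}^n\{1+\ln(en/k)\}^2\lesssim n.$$
Thus condition (b) holds at every step with a constant $W$. Condition (c) follows from Lemma D.2 and $sL=o(n)$.

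Finally, condition (a) is preserved under taking the minimum of two sets of loadings, so it holds at $k=0$. If it holds at step $k$, Lemma B.1 gives $\|\widehat\delta_i^{(k)}\|_{2,n}\le C_*W\omega\sqrt s\le c_2/D$ for large $n$. Lemma D.3 then gives it at step $k+1$. Lemma B.1 therefore applies at every step, which proves (2.5)–(2.7) with $V=1$. ∎
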